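\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\xb}{{\mathbf x}}
\newcommand{\yb}{{\mathbf y}}
\newcommand{\ub}{{\mathbf u}}
\newcommand{\vtheta}{{\boldsymbol{\theta}}}
\newcommand{\vmu}{{\boldsymbol{\mu}}}
\newcommand{\vLambda}{{\boldsymbol{\Lambda}}}
\newcommand{\vPhi}{{\boldsymbol{\Phi}}}
\newcommand{\ee}{{\mathrm e}}
\newcommand{\mmse}{{\mathrm{mmse}}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Iteration Limits of Belief Propagation for Joint Sparse Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belief propagation (BP) can recover jointly sparse Bernoulli--Gaussian signals at a sampling rate equal to their sparsity rate. In the state evolution of Kim, Chang, Jung, Baron and Ye, with no noise and infinitely many snapshots, the normalized error at this rate is $1/(i+1)$ after $i$ iterations. We ask how far a better sensing matrix can improve on this. First, at every rate and iteration, their error curve is a lower bound for the state evolution of every variance profile, including spatial coupling. In the large degree limit it also bounds exact BP on locally tree-like matrices with uniformly small entries and row norms bounded below. Second, without noise and in the large system limit, a sparse matrix with entries of widely different magnitudes attains error at most $2\exp(-2i/\ee)$ at the minimum rate, even from one snapshot. Third, on every locally tree-like matrix and at fixed sparsity rate, reaching error $\eta$ within a factor $1+\eta$ of the minimum rate takes at least $(\frac12-o(1))\ln(1/\eta)/\ln\ln(1/\eta)$ iterations. The best noiseless iteration count on such matrices is therefore logarithmic, up to a $\ln\ln$ factor.
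\end{abstract}

\section{Introduction}

Compressed sensing (CS) estimates a sparse signal from fewer linear measurements than it has coordinates. Belief propagation (BP)~\cite{BSB} and approximate message passing (AMP)~\cite{DMM} do so by rounds of local updates. Two basic costs of such a scheme are the sampling rate $\delta$ and the number of rounds. If a fraction $\epsilon$ of the coordinates are nonzero and continuously distributed, the minimum sampling rate is $\delta=\epsilon$~\cite{WV}.

In joint sparse recovery, $J$ signals with one support are observed through one matrix. Kim, Chang, Jung, Baron and Ye~\cite{Kim} derived BP and AMP for this problem on locally tree-like matrices. For many uncorrelated snapshots and no noise, they obtained the state evolution
\begin{equation}\label{eq:kim}
c(i+1)=\frac{\epsilon}{\delta}\,\frac{c(i)}{1+c(i)},
\end{equation}
and showed that $c(i)\to0$ exactly when $\delta\ge\epsilon$ \cite[Theorem~3]{Kim}. Their rate cannot be lowered, but convergence at that rate is slow. Starting from the prior, $c(1)=\epsilon/\delta$, the normalized error $c(i)/(1+c(i))$ equals
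\begin{equation}\label{eq:f}
f_i(\alpha):=\frac{1}{1+\alpha+\cdots+\alpha^i},\qquad \alpha:=\frac{\delta}{\epsilon},
\end{equation}
which is $1/(i+1)$ at $\delta=\epsilon$.

Later work analyzed finitely many noisy snapshots~\cite{ZBK,Hannak}, and showed that spatial coupling reaches every $\delta>\epsilon$ with one snapshot~\cite{Krz,DJM}. Iteration counts for particular coupled matrices were studied numerically in~\cite{Krz}. For an iid Gaussian matrix, Bayesian AMP is optimal at each iteration among first order methods~\cite{CMW}. That result optimizes over algorithms and keeps the matrix fixed. The closest bounds that range over designs come from channel coding. Khandekar and McEliece~\cite{KM} conjectured that the number of iterations grows like the inverse of the gap to capacity. Sason and Wiechman~\cite{SW} proved such a lower bound on the erasure channel, for standard ensembles with a nonvanishing fraction of degree-two variable nodes.

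This paper optimizes the error after $i$ iterations over the sensing matrix. We first show that no variance profile improves on \eqref{eq:f} at any iteration, and that the same holds for tree-like matrices in the central limit regime of~\cite{Kim}. Thus the inverse-gap law holds in that regime. Next, we show that the law fails outside it: without noise, a sparse iid matrix with graded entries gives exponential convergence at $\delta=\epsilon$, for every $J\ge1$. Finally, we prove that no tree-like matrix, whatever its degrees and entries, improves on the resulting iteration count by more than an $O(\ln\ln(1/\eta))$ factor at target error $\eta$.

\section{Signal and Measurement Model}

{\bf Signal model}: We use the model of~\cite{Kim}. The rows $\xb^n$ of ${\bf X}\in\mathbb R^{N\times J}$ are generated as follows.
\begin{itemize}
\item[(S1)] $\xb^n=b_n\ub^n$, with all $b_n$ and $\ub^n$ independent.
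\item[(S2)] $b_n$ is Bernoulli with mean $\epsilon\in(0,1)$. We call $n$ \emph{active} if $b_n=1$.
\item[(S3)] $\ub^n$ is Gaussian with mean zero and covariance $\vLambda\ne0$.
\end{itemize}

{\bf Measurement model}: We observe the rows $\yb^m$ of ${\bf Y}=\vPhi{\bf X}+{\bf Z}$. The matrix $\vPhi\in\mathbb R^{M\times N}$ is chosen independently of the signal, and ${\bf Z}$ is independent white Gaussian noise, possibly zero. Put $\delta=M/N$, $\alpha=\delta/\epsilon$ and $W_{mn}=\Phi_{mn}^2$. The factor graph joins factor node $m$ to variable node $n$ when $\Phi_{mn}\neq0$.

After $i\ge1$ iterations of message passing, the estimate $\hat\xb^n$ is a function of $\vPhi$ and of the measurements within $2i-1$ hops of $n$. We allow every such function, and define
\[
D_i(\vPhi)=\min_{\hat\xb}\ \frac{1}{N\epsilon\,{\rm tr}\,\vLambda}\sum_{n=1}^N E\|\hat\xb^n-\xb^n\|^2 .
\]
Where the $2i$-hop neighborhood of $n$ is a tree, exact BP computes the minimizing estimate. We consider three conditions on matrices.
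\begin{itemize}
\item[(M1)] The fraction $\kappa_i(\vPhi)$ of variable nodes whose $2i$-hop neighborhood is not a tree tends to zero. We then call the matrices \emph{tree-like}.
\item[(M2)] Each row and column has at most $Kd$ nonzero entries, and $W_{mn}\le K/d$.
\item[(M3)] Each row satisfies $\sum_nW_{mn}\ge1/K$.
\end{itemize}
Matrices satisfying (M2) and (M3), with $K$ fixed and $d\to\infty$, are called \emph{diffuse}. This is the scaling of~\cite{Kim}, except that we do not ask for equal row norms or equal column norms. Our lower bounds on $D_i$ display $\kappa_i$ explicitly. Some such term is needed, because on a dense matrix one hop reveals all measurements.

\section{Belief Propagation with a Support Oracle}

Our lower bounds hold even if the decoder is told the support. The problem is then Gaussian, and BP passes means and precisions.

Unroll the factor graph into its universal covering tree, and give the variable nodes of that tree independent Bernoulli$(\epsilon)$ marks $b_q$. For an auxiliary parameter $\sigma>0$, set $s_{m\to n}(0)=0$ and
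\begin{equation}\label{eq:bp}
v_{n\to m}(t)=1+\sum_{l\ne m}s_{l\to n}(t),\qquad
s_{m\to n}(t+1)=\frac{W_{mn}}{\sigma^2+\sum_{q\ne n}b_qW_{mq}/v_{q\to m}(t)} .
\end{equation}
By induction, all messages are nondecreasing in $t$ and nonincreasing in $\sigma$. Each takes finitely many values. The message sequences entering a node are independent, and their laws depend only on the corresponding edges of the original graph. On each edge, $s_{m\to n}(\cdot)$, $v_{n\to m}(\cdot)$ and $b_n$ are independent. Define
\[
\psi_i(\sigma)=\frac1N\sum_{n=1}^N E\Big[\frac{1}{1+\sum_m s_{m\to n}(i)}\Big],\qquad
\psi_i=\lim_{\sigma\downarrow0}\psi_i(\sigma).
\]

\begin{lemma}\label{lem:oracle}
For every $\vPhi$, $J$, $\vLambda$ and noise level, $D_i\ge\psi_i-\kappa_i$.
\end{lemma}
\begin{proof}
See Appendix~A.
\end{proof}

\section{State Evolution with a Variance Profile}

Spatial coupling and power allocation give different variances $W_{mn}$ to different entries of the matrix. For $\vLambda={\bf I}$ and noise variance $\sigma^2$, their state evolution has the form (see \cite{Krz,DJM} for $J=1$)
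\begin{equation}\label{eq:se}
s_n(0)=0,\qquad s_n(t+1)=\sum_{m=1}^M\frac{W_{mn}}{\sigma^2+\sum_qW_{mq}\,\mmse(s_q(t))}.
\end{equation}
Here $\mmse(s)$ is the minimum error per snapshot in estimating $\xb^n$ from $\sqrt s\,\xb^n$ plus standard Gaussian noise. Revealing $b_n$ shows that $\mmse(s)\ge\epsilon/(1+s)$ for every $J$. With constant $W$, $\sigma=0$ and $\mmse(s)=\epsilon/(1+s)$, the recursion reads $s(t+1)=\alpha(1+s(t))$. This is \eqref{eq:kim} with $c=1/s$. The next theorem says that this case is extremal.

\begin{theorem}\label{thm:profile}
Let $W$ be any nonnegative $M\times N$ array without zero rows, let $\sigma\geq 0$, and suppose $\mmse(s)\ge\epsilon/(1+s)$ for all $s\ge0$. Then \eqref{eq:se} satisfies, for every $i$,
\[
\frac{1}{\epsilon N}\sum_{n=1}^N\mmse(s_n(i))\ \ge\ f_i(\alpha).
\]
Equality holds if $W$ is constant, $\sigma=0$ and $\mmse(s)=\epsilon/(1+s)$.
\end{theorem}
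\begin{proof}
See Appendix~B.
\end{proof}

The proof is a discrete area argument, in the spirit of the staircase bound of~\cite{SW}. To make it exact for every profile, we normalize each node by its own final state and apply a fractional linear change of coordinates. The bound then passes from state evolution to actual estimators.

\begin{theorem}\label{thm:diffuse}
Fix $\epsilon$, $K$ and $i$. Under (S1)--(S3), (M2) and (M3),
\[
D_i(\vPhi)\ \ge\ f_i(\alpha)-\kappa_i(\vPhi)-o(1)\qquad\text{as }d\to\infty,
\]
uniformly in $M$, $N$, $\vPhi$, $J$, $\vLambda$ and the noise level.
\end{theorem}
\begin{proof}
See Appendix~C.
\end{proof}

Hence irregular degrees, coupling, unequal column powers and exact BP all fail to improve on \eqref{eq:f} for diffuse tree-like matrices.

\section{Message Passing on Graded Matrices}

We now keep (M1) and give up diffuseness. Fix $i$, and let $M=\lfloor\epsilon N\rfloor$ and $d=\exp(2i/\ee)$. Make each pair $(m,n)$ an edge independently with probability $d/M$. Give each edge an independent \emph{arrival time} $\tau_{mn}$, uniform on $(0,d)$, and set
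\[
\Phi_{mn}=R^{\,3^{\ell_{mn}}},\qquad \ell_{mn}=\lfloor Q(1-\tau_{mn}/d)\rfloor ,
\]
where $R>1$ and the integer $Q$ are large constants. We call this the \emph{graded ensemble}. If two edges have different labels $\ell$, the entry of the earlier one is at least the cube of the entry of the later one.

The decoder starts from $\vmu_{n\to m}(0)={\bf 0}$ and uses a threshold $B_0$. At iteration $t$, each factor node sends
\begin{equation}\label{eq:dec}
\vtheta_{m\to n}(t)=\frac{1}{\Phi_{mn}}\Big(\yb^m-\sum_{q\ne n}\Phi_{mq}\,\vmu_{q\to m}(t-1)\Big).
\end{equation}
This message is \emph{accepted} if its norm is at most $B_0$. The reply $\vmu_{n\to m}(t)$ is the accepted $\vtheta_{l\to n}(t)$ with the largest $\Phi_{ln}$, among those $l$ with $\Phi_{ln}>\Phi_{mn}$. The output $\hat\xb^n$ is the accepted $\vtheta_{l\to n}(i)$ with the largest $\Phi_{ln}$. In both rules ties are broken arbitrarily, and the value is ${\bf 0}$ if there is no candidate. The decoder is not told the support.

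\begin{theorem}\label{thm:graded}
Assume (S1)--(S3) and no noise, and fix $\epsilon$, $J\ge1$, $\vLambda$ and $i$. There are constants $B_0,Q,R$, independent of $N$, for which the graded ensemble with $M=\lfloor\epsilon N\rfloor$ has $E\kappa_i\to0$ and
\[
\limsup_{N\to\infty}E\,D_i(\vPhi)\ \le\ 2\exp(-2i/\ee).
\]
The decoder above meets this bound.
\end{theorem}
\begin{proof}
See Appendix~D.
\end{proof}

The decoder in effect matches measurements to active variables, taking edges greedily in order of arrival. A variable read from one measurement is known accurately enough to be subtracted from all measurements in which it has a smaller entry. Those measurements remain available to other variables.

Entries so disparate that one term dominates a measurement were used for sparse recovery by Li and Zhang~\cite{LZ}. The small parallel depth of random greedy matching is known from~\cite{BFS,FN}. We do not need their results, since Appendix~D solves the relevant density evolution bound directly.

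\section{A Lower Bound for Arbitrary Entries}

It remains to ask whether some other tree-like matrix is much faster still. The following bound holds at every finite size and assumes nothing about degrees or magnitudes.

\begin{theorem}\label{thm:converse}
Assume (S1)--(S3), with any $J$, $\vLambda$ and noise level. Let $\vPhi$ be any real matrix, $i\ge1$ and $0<\eta<1$. If $\delta\le(1+\eta)\epsilon$ and $D_i(\vPhi)+\kappa_i(\vPhi)\le\eta$, then
\[
\eta\,\big[1000\,(1+\ln(1/\eta))\big]^{2i}\ \ge\ 1-\epsilon .
\]
In particular, for fixed $\epsilon$ and $\eta\to0$,
\[
i\ \ge\ \Big(\frac12-o(1)\Big)\frac{\ln(1/\eta)}{\ln\ln(1/\eta)} .
\]
\end{theorem}
\begin{proof}
See Appendices~E and~F.
\end{proof}

The recursion \eqref{eq:bp} is the monomer--dimer recursion~\cite{HL}, in which $s/(s+v)$ is the probability that an edge at an active node is matched. A small error at a nearly minimal rate forces this matching to be almost perfect and almost stationary. We introduce a discrepancy between the messages at time $t$ and those at time $i$. The random support makes it of constant order at $t=0$, and it is zero at $t=i$. Up to errors of order $\eta$, one half-iteration can shrink it only by a factor $O(\ln(1/\eta))$. A nearly logarithmic lower bound of similar shape is known for a different assignment problem, history-independent storage allocation~\cite{Kus}.

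\section{Case Study: The Minimum Sampling Rate}

Let $\delta=\epsilon$, assume no noise, and consider the large system limit. By Theorem~\ref{thm:diffuse}, diffuse tree-like matrices need $i\ge1/\eta-1$ iterations to reach error $\eta$. By Theorem~\ref{thm:graded}, graded matrices need at most $\lceil(\ee/2)\ln(2/\eta)\rceil$. The table evaluates these two formulas.

\begin{center}
\begin{tabular}{l|cccc}
Target error $\eta$ & $10^{-1}$ & $10^{-2}$ & $10^{-3}$ & $10^{-6}$\\ \hline
Diffuse, any $J$: iterations necessary & 9 & 99 & 999 & 999999\\
Graded, any $J$: iterations sufficient & 5 & 8 & 11 & 20
\end{tabular}
\end{center}

Raising the rate to $(1+\eta)\epsilon$ helps diffuse matrices little, since $f_i(1+\eta)\le\eta$ still forces $i+1\ge(\ln2)/\eta$.

The gain has two costs. The graded matrix has average column weight of order $1/\eta$, so the saving is in rounds and not necessarily in arithmetic. Its dynamic range, although independent of $N$, is enormous, and we claim no useful robustness to noise.

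\section{Conclusion}

We showed that the state evolution of~\cite{Kim} is optimal at every iteration among all variance profiles, and that it bounds exact BP on diffuse tree-like matrices. Without diffuseness and without noise, $O(\ln(1/\eta))$ iterations reach error $\eta$ at the minimum sampling rate from a single snapshot. Every tree-like matrix needs $\Omega(\ln(1/\eta)/\ln\ln(1/\eta))$ iterations at that rate. We have not closed the remaining $\ln\ln$ gap, nor determined how the iteration count trades against dynamic range.

\section*{Appendix A}

Removing the noise and revealing all $b_q$ can only decrease the minimum error. Rotate the snapshots so that $\vLambda$ is diagonal. Given the support, the snapshots are then independent scaled copies of the problem with $J=1$ and $\vLambda=1$, so it suffices to treat that problem.

Suppose that the $2i$-hop neighborhood of $n$ is a tree. Gaussian BP is exact on it. Hence, with noise variance $\sigma^2$, the posterior variance of an active $x_n$ is $(1+\sum_ms_{m\to n}(i))^{-1}$, with messages given by \eqref{eq:bp}. The noiseless posterior variance is the limit as $\sigma\downarrow0$, because for any matrix $A$ the matrix $A^T(AA^T+\sigma^2I)^{-1}A$ tends to the projection onto its row space. Thus $n$ contributes at least as much to $D_i$ as to $\psi_i$. The remaining nodes contribute at most $\kappa_i$ to $\psi_i$. \qed

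\section*{Appendix B}

Define $v_n(0)=1$ and
\begin{equation}\label{eq:det}
\phi_m(t)=\epsilon\sum_q\frac{W_{mq}}{v_q(t)},\qquad v_n(t+1)=1+\sum_m\frac{W_{mn}}{\phi_m(t)} .
\end{equation}
By induction, $v_n(t)$ is nondecreasing in $t$, and \eqref{eq:se} satisfies $1+s_n(t)\le v_n(t)$. It is therefore enough to prove
\begin{equation}\label{eq:goal}
D:=\frac1N\sum_n\frac1{v_n(i)}\ \ge\ f_i(\alpha).
\end{equation}
Both sides are continuous in $\epsilon$, so we may assume $\alpha\neq1$. Put $\beta=\alpha^{i+1}-1>-1$ and $\omega(r)=r/(1+\beta r)$ for $0\le r\le1$. Sums over $t$ run from $0$ to $i$.

\emph{Two scalar inequalities.} Let $0=r_{-1}\le r_0\le\cdots\le r_i=1$ and $y_t=1+\beta r_t>0$. The $i+1$ ratios $y_t/y_{t-1}$ have product $\alpha^{i+1}$. Since $\omega(r_t)=(1-1/y_t)/\beta$, the inequality of arithmetic and geometric means gives
\begin{align}
\sum_t r_t\big(\omega(r_t)-\omega(r_{t-1})\big)
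&=\frac1{\beta^2}\Big[\sum_t\Big(\frac{y_t}{y_{t-1}}-1\Big)-\frac{\beta}{1+\beta}\Big]
\ge\frac1{\beta^2}\Big[(i+1)(\alpha-1)-\frac{\beta}{1+\beta}\Big],\label{eq:am1}\\
\sum_t \omega(r_t)(r_t-r_{t-1})
&=\frac1{\beta^2}\Big[\beta+\sum_t\Big(\frac{y_{t-1}}{y_t}-1\Big)\Big]
\ge\frac1{\beta^2}\Big[\beta-(i+1)\frac{\alpha-1}{\alpha}\Big].\label{eq:am2}
\end{align}

\emph{Normalization.} Set
\[
r_n(t)=\frac{v_n(t)}{v_n(i)},\qquad \rho_m(t)=\frac{\phi_m(i)}{\phi_m(t)},\qquad p_{mn}=\frac{\epsilon W_{mn}}{v_n(i)\phi_m(i)},
\]
with $r_n(-1)=\rho_m(-1)=0$. Each sequence $r_n$ and $\rho_m$ is nondecreasing from $0$ to $1$, and $\sum_np_{mn}=1$. For $0\le t\le i$, \eqref{eq:det} becomes
\begin{equation}\label{eq:norm}
\sum_mp_{mn}\rho_m(t-1)=\epsilon\Big(r_n(t)-\frac1{v_n(i)}\Big),\qquad
\sum_n\frac{p_{mn}}{r_n(t)}=\frac1{\rho_m(t)} .
\end{equation}
The function $x\mapsto\omega(1/x)=1/(x+\beta)$ is convex on $[1,\infty)$. The second identity and Jensen's inequality therefore give
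\begin{equation}\label{eq:jensen}
\sum_np_{mn}\,\omega(r_n(t))\ge\omega(\rho_m(t)).
\end{equation}

\emph{Summation by parts.} Write $\omega_n(t)=\omega(r_n(t))$. For each pair $(m,n)$, telescoping gives
\[
\omega(1)=\sum_t\rho_m(t-1)\big(\omega_n(t)-\omega_n(t-1)\big)+\sum_t\omega_n(t)\big(\rho_m(t)-\rho_m(t-1)\big).
\]
Multiply by $p_{mn}$ and sum over $m$ and $n$. By \eqref{eq:norm}, \eqref{eq:jensen} and the monotonicity of $\rho_m$,
\[
M\omega(1)\ge\epsilon\sum_{n,t}\Big(r_n(t)-\frac1{v_n(i)}\Big)\big(\omega_n(t)-\omega_n(t-1)\big)
+\sum_{m,t}\omega(\rho_m(t))\big(\rho_m(t)-\rho_m(t-1)\big).
\]
Divide by $\epsilon N$. Apply \eqref{eq:am1} to each $r_n$ and \eqref{eq:am2} to each $\rho_m$. The terms $(i+1)(\alpha-1)$ cancel, leaving
\[
\frac{\alpha}{1+\beta}\ge-\frac{D}{1+\beta}+\frac1\beta\Big(\alpha-\frac1{1+\beta}\Big).
\]
This is $D\ge(\alpha-1)/\beta=f_i(\alpha)$. For constant $W$ we have $v_n(t+1)=1+\alpha v_n(t)$, which gives the equality case. \qed

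\section*{Appendix C}

Fix $0<\epsilon'<\epsilon$, and let $\bar v,\bar\phi$ solve \eqref{eq:det} with $\epsilon'$ in place of $\epsilon$. By (M2), the column sums of $W$ are at most $K^2$. With (M3) this gives
\[
\max_n\bar v_n(t+1)\le1+(K^3/\epsilon')\max_n\bar v_n(t).
\]
So $\bar v_n(t)\le V$ for $t\le i$, where $V$ depends only on $K$, $\epsilon'$ and $i$.

For a factor node $m$ of the covering tree and $t<i$, consider $\sum_qb_qW_{mq}/\bar v_q(t)$. It has at most $Kd$ independent terms, each in $[0,K/d]$. Its mean exceeds $\bar\phi_m(t)$ by at least $(\epsilon-\epsilon')/(KV)$. By Hoeffding's inequality, for large $d$,
\begin{equation}\label{eq:good}
\sum_qb_qW_{mq}/\bar v_q(t)\ge\bar\phi_m(t)+K/d
\end{equation}
except with probability $\ee^{-cd}$, where $c>0$ depends only on $K,\epsilon,\epsilon',i$. Hence, except with probability $i(Kd)^{2i}\ee^{-cd}=o(1)$, \eqref{eq:good} holds for all $t<i$ and all factor nodes within $2i$ hops of a given root.

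Work on this event. Dropping one term from \eqref{eq:good} leaves at least $\bar\phi_m(t)$. By induction on $t$, all messages used to compute the root's precision satisfy $v_{q\to m}(t)\le\bar v_q(t)$ and $s_{m\to q}(t+1)\le W_{mq}/\bar\phi_m(t)$, for every $\sigma>0$. The precision of the root $n$ is thus at most $\bar v_n(i)$. By \eqref{eq:goal},
\[
\psi_i\ge f_i(\delta/\epsilon')-o(1)\ge(\epsilon'/\epsilon)^if_i(\alpha)-o(1).
\]
Since $\epsilon'<\epsilon$ is arbitrary and $f_i\le1$, Lemma~\ref{lem:oracle} completes the proof. \qed

\section*{Appendix D}

As $N\to\infty$, the $2i$-hop neighborhood of a variable node, with its arrival times and signals, converges in total variation to a Poisson tree. In this tree, the arrival times of the child edges form a Poisson process on $(0,d)$. Its rate is $1$ at a variable node and $1/\epsilon$ at a factor node. In particular $E\kappa_i\to0$. The output has norm at most $B_0$ and the signal has a finite fourth moment, so the mean square error converges to its value on this tree. We consider only the messages directed toward the root that enter its output.

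\emph{A combinatorial description.} No variable node is cancelled at step $0$. For $t\ge1$ we define the following.
\begin{itemize}
\item A factor node $m$ with parent $n$ is \emph{open} at step $t$ if every active child $q$ with $\tau_{mq}<\tau_{mn}$ is cancelled at step $t-1$.
\item A variable node $q$ with parent $m$ is \emph{cancelled} at step $t$ if some child $l$ with $\tau_{lq}<\tau_{mq}$ is open at step $t$.
\end{itemize}
Call the tree \emph{good} if its labels are distinct, all its signals have norm less than $B_0$, and its active signals are nonzero. Fix a good tree and let $R\to\infty$. We claim that
\begin{equation}\label{eq:claim}
\vtheta_{m\to n}(t)=\xb^n+O(\Phi_{mn}^{-2/3})\ \text{ if $m$ is open at step $t$},\qquad
\|\vtheta_{m\to n}(t)\|\to\infty\ \text{ otherwise}.
\end{equation}
The claim implies that, for large $R$, a message is accepted exactly when its sender is open.

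We prove it by induction on $t$. From \eqref{eq:dec},
\[
\Phi_{mn}\big(\vtheta_{m\to n}(t)-\xb^n\big)=\sum_{q\ne n}\Phi_{mq}\big(\xb^q-\vmu_{q\to m}(t-1)\big).
\]
If $q$ is cancelled at step $t-1$, its reply comes from an open $l$ with $\Phi_{lq}\ge\Phi_{mq}^3$. Its term is then $O(\Phi_{mq}\Phi_{lq}^{-2/3})=O(1)$. If $q$ is not cancelled, its reply is zero and its term is $\Phi_{mq}\xb^q$.

When $m$ is open, every nonzero term of the second kind has $\Phi_{mq}\le\Phi_{mn}^{1/3}$, which gives the first part of \eqref{eq:claim}. When $m$ is not open, the largest nonzero term of the second kind has $\Phi_{mq}\ge\Phi_{mn}^3$, and all other terms are $O(\Phi_{mq}^{1/3})$. This gives the second part.

On a good tree, the output therefore tends to the root's signal if the root has an open child at step $i$. Otherwise it is zero for large $R$. Whether the root has an open child is independent of its own signal.

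\emph{Density evolution.} Let $a_t(\tau)$ be the probability that a variable node has no child that arrives before $\tau$ and is open at step $t$. Let $o_t(\tau)$ be the probability that a factor node whose parent edge arrives at $\tau$ is open at step $t$. The active children of a factor node arrive at rate $1$, so Poisson thinning gives
\[
a_0\equiv1,\qquad o_t(\tau)=\exp\Big(-\int_0^\tau a_{t-1}\Big),\qquad a_t(\tau)=\exp\Big(-\int_0^\tau o_t\Big).
\]
Write $x=1+\tau$ and $z_t=\ee^{-2t}x^{\ee}$. We show by induction that
\begin{equation}\label{eq:super}
a_t(\tau)\le(1+z_t)/x .
\end{equation}
This holds for $t=0$ because $x^\ee\ge x$. If it holds for $t-1$, then $\int_0^\tau a_{t-1}\le\ln x+\ee z_t$. We use $1-\ee^{-y}\le y/(1+y/2)$ for $y\ge0$, together with $\ee\ge2$, to obtain
\[
o_t(\tau)\ge\frac{\exp(-\ee z_t)}{x}\ge\frac1x\Big(1-\frac{\ee z_t}{1+z_t}\Big)=\frac{d}{d\tau}\ln\frac{x}{1+z_t}.
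\]
The logarithm is negative at $\tau=0$, so integration gives \eqref{eq:super}.

Take $x=(\ee^{2i}/2)^{1/\ee}$, so that $z_i=1/2$ and $0<\tau<d$. Since $a_i$ is nonincreasing,
\[
a_i(d)\le\tfrac32\,2^{1/\ee}\exp(-2i/\ee)<1.94\exp(-2i/\ee).
\]

\emph{Choice of constants.} By dominated convergence, the limit superior as $R\to\infty$ of the error at the root $n$ is at most
\[
\epsilon\,{\rm tr}\,\vLambda\cdot a_i(d)+E\big[(\|\xb^n\|+B_0)^2;\ \text{the tree is not good}\big].
\]
The tree has finite expected size and the signals have Gaussian tails. By the Cauchy--Schwarz inequality, the contribution of trees containing a signal of norm at least $B_0$ tends to zero as $B_0\to\infty$. For fixed $B_0$, the contribution of trees with two equal labels tends to zero as $Q\to\infty$. Active signals are almost surely nonzero. Choosing $B_0$, then $Q$, then $R$ large makes the normalized error less than $2\exp(-2i/\ee)$. \qed

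\section*{Appendix E}

This appendix proves an inequality for a single node. All random variables are nonnegative and bounded. If the pair $(Z,\tilde Z)$ is independent of $S$, and $Z+S>0$ and $\tilde Z+S>0$, define the discrepancy
\[
\Gamma(Z,\tilde Z;S)=E\min\big\{|\tilde g(S)-g(S)|,\ g(S)(1-g(S))\big\},\qquad
g(s)=E\frac{Z}{Z+s},\quad \tilde g(s)=E\frac{\tilde Z}{\tilde Z+s}.
\]
For $s>0$ write $\av{h}_s=\int_0^\infty s\,\ee^{-\lambda s}h(\lambda)\,d\lambda$. The Laplace transform $F(\lambda)=E\ee^{-\lambda Z}$ satisfies $\av{F}_s=1-g(s)$.

\begin{lemma}\label{lem:laplace}
Let $\tilde Z\ge Z$ have Laplace transforms $\tilde F$ and $F$, and put $h=\min\{F-\tilde F,\,F(1-F)\}$. For every $s>0$,
\begin{align}
\min\big\{\av{F-\tilde F}_s,\ \av{F}_s\av{1-F}_s\big\}&\le200\,\av{h}_s,\label{eq:l1}\\
\av{F}_s\av{1-F}_s&\le200\,\av{F(1-F)}_s.\label{eq:l2}
\end{align}
\end{lemma}
\begin{proof}
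By scaling, take $s=1$. The functions $A=1-\tilde F$ and $B=1-F$ are continuous, concave and nondecreasing. They vanish at $0$ and satisfy $B\le A\le1$. Put $I=\int_0^1h\le\ee\av{h}_1$. Let $\lambda_1$ be the largest $\lambda\in[0,1]$ with $A(\lambda)\ge4B(\lambda)$. Then $B(\lambda_1)\le1/4$.

On $[\lambda_1/2,\lambda_1]$, concavity gives $A\ge A(\lambda_1)/2\ge2B$. Hence $h=B(1-B)\ge\frac38B(\lambda_1)$ there, and so $\lambda_1B(\lambda_1)\le6I$.

If $\lambda_1=1$, then $B(\lambda)\le\max(1,\lambda)B(1)$ gives $\av{B}_1\le2B(1)\le12I$. This proves \eqref{eq:l1} in that case.

If $\lambda_1<1$, then $A(\lambda_1)=4B(\lambda_1)$, so $\int_0^{\lambda_1}(A-B)\le24I$. On $(\lambda_1,1]$ we have $A-B\le\min(3B,1-B)\le4B(1-B)$, and hence $A-B\le4h$. Thus $\int_0^1(A-B)\le28I$. The function
\[
\frac{A(\lambda)-B(\lambda)}{\lambda}=E\int_Z^{\tilde Z}\ee^{-\lambda x}\,dx
\]
is nonincreasing. It follows that $A(1)-B(1)\le56I$, and that $A(\lambda)-B(\lambda)\le56I\lambda$ for $\lambda\ge1$. Therefore $\av{A-B}_1\le28(1+4/\ee)I\le200\av{h}_1$, which proves \eqref{eq:l1}.

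To obtain \eqref{eq:l2}, take $\tilde Z=Z+c$ in \eqref{eq:l1} and let $c\to\infty$.
\end{proof}

\begin{lemma}\label{lem:node}
Let $Z_0=\tilde Z_0>0$ be a constant, and let $(Z_j,\tilde Z_j)$, $1\le j\le r$, be independent pairs. Suppose that $\tilde Z_j\ge Z_j$ for all $j$, or that $\tilde Z_j\le Z_j$ for all $j$. Put $T=\sum_{j\ge0}Z_j$, $S_k=T-Z_k$ and $\tilde S_k=\sum_{j\ge0,\,j\ne k}\tilde Z_j$. For every $L\ge0$,
\[
\sum_{j=1}^r\Gamma(Z_j,\tilde Z_j;S_j)\le200(1+L)\Big[\sum_{k=1}^r\Gamma(S_k,\tilde S_k;Z_k)+E\frac{Z_0}{T}+\ee^{-L}\Big].
\]
\end{lemma}
\begin{proof}
Let $F_j,\tilde F_j,G_k,\tilde G_k,P$ be the Laplace transforms of $Z_j,\tilde Z_j,S_k,\tilde S_k,T$. Then $G_k=\prod_{j\ne k}F_j$ and $P=F_kG_k$. Put
\[
\gamma_j(s)=\min\big\{\av{|F_j-\tilde F_j|}_s,\ \av{F_j}_s\av{1-F_j}_s\big\},
\]
so that $\Gamma(Z_j,\tilde Z_j;S_j)=E\gamma_j(S_j)$. Since $\sum_{k\ne j}Z_k/S_j=1$, the left side of the lemma equals $\sum_{k=0}^rE\,I_k(Z_k)$, where
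\[
I_k(z)=\sum_{j\ne0,k}E\Big[\frac z{S_j}\gamma_j(S_j)\ \Big|\ Z_k=z\Big].
\]
We have $I_k(0)=0$, so fix $k$ and $z>0$. For any nonnegative functions $h_j$, independence gives
\begin{equation}\label{eq:id}
\sum_{j\ne0,k}E\Big[\frac z{S_j}\av{h_j}_{S_j}\ \Big|\ Z_k=z\Big]=\av{G_kV}_z,\qquad V:=\sum_{j\ne0,k}\frac{h_j}{F_j}.
\end{equation}
Suppose that $h_j\le F_j(1-F_j)$ for all $j$. Then $V\le\ln(1/G_k)\le\ln(1/P)$. Every $V\ge0$ satisfies $V\le(1+L)(1-\ee^{-V})+(V-L)_+$, and so
\begin{equation}\label{eq:trunc}
\av{G_kV}_z\le(1+L)\av{G_k(1-\ee^{-V})}_z+\mathcal R_k(z),\qquad
\mathcal R_k(z):=\av{G_k\,(\ln(1/P)-L)_+}_z .
\end{equation}

We bound $I_k(z)$ in two ways. First take $h_j=F_j(1-F_j)$. We have $1-\ee^{-V}\le1-G_k$, and Jensen's inequality gives $\av{G_k(1-G_k)}_z\le\av{G_k}_z\av{1-G_k}_z$. By \eqref{eq:l2}, \eqref{eq:id} and \eqref{eq:trunc},
\begin{equation}\label{eq:b1}
I_k(z)\le200\big[(1+L)\av{G_k}_z\av{1-G_k}_z+\mathcal R_k(z)\big].
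\end{equation}
The second bound is
\begin{equation}\label{eq:b2}
I_k(z)\le200\big[(1+L)\av{|G_k-\tilde G_k|}_z+\mathcal R_k(z)\big].
\end{equation}
If $\tilde Z_j\ge Z_j$ for all $j$, take $h_j=\min\{F_j-\tilde F_j,F_j(1-F_j)\}$. Then $\tilde G_k/G_k\le\prod_{j\neq 0,k}(1-h_j/F_j)\le\ee^{-V}$, and \eqref{eq:b2} follows from \eqref{eq:l1}, \eqref{eq:id} and \eqref{eq:trunc}. If $\tilde Z_j\le Z_j$ for all $j$, take $h_j=\tilde F_j-F_j$. Then $\gamma_j(s)\le\av{h_j}_s$ and $\tilde G_k/G_k\ge1+V$, so \eqref{eq:id} alone gives $I_k(z)\le\av{\tilde G_k-G_k}_z$.

For $k\ge1$, take the smaller of \eqref{eq:b1} and \eqref{eq:b2} and average over $Z_k$, with $\mathcal R_k(0)=0$. This produces the term $\Gamma(S_k,\tilde S_k;Z_k)$. For $k=0$, use \eqref{eq:b1} and $\av{G_0}_{Z_0}=E[Z_0/T]$. Finally, $\sum_kG_k(\lambda)E[Z_k\ee^{-\lambda Z_k}]=-P'(\lambda)$, and $P$ decreases from $1$ to $0$. Hence
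\[
\sum_{k=0}^rE\,\mathcal R_k(Z_k)=\int_0^1(\ln(1/u)-L)_+\,du=\ee^{-L}.\qedhere
\]
\end{proof}

\section*{Appendix F}

We now prove Theorem~\ref{thm:converse}. By Lemma~\ref{lem:oracle}, $\psi_i\le\eta$. Fix $\sigma>0$ with $\psi:=\psi_i(\sigma)\le2\eta$, and use the messages \eqref{eq:bp}. On an edge $(m,n)$, abbreviate $s_t=s_{m\to n}(t)$ and $v_t=v_{n\to m}(t)$, and put
\[
p=\frac{s_i}{s_i+v_i},\qquad p^+=\frac{s_{i+1}}{s_{i+1}+v_i}\ge p .
\]
The symbol $\overline\sum$ denotes $1/N$ times the sum over the edges of the factor graph.

\emph{Step 1: the final state is almost stationary.} Summing $p$ around each variable node gives $\overline\sum Ep=1-\psi$. At a factor node $m$, let
\begin{equation}\label{eq:inputs}
Z_0=\sigma^2,\qquad Z_n=b_nW_{mn}/v_{n\to m}(i),\qquad T=Z_0+\sum_nZ_n,\qquad \nu_m=E[Z_0/T].
\end{equation}
Then $Z_n/T=b_np^+$, so $\epsilon\sum_nEp^+=1-\nu_m$. Put $\nu=\sum_m\nu_m/(\epsilon N)\ge0$ and $\Delta=\overline\sum E(p^+-p)\ge0$. We obtain
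\begin{equation}\label{eq:budget}
\Delta+\nu=\alpha-1+\psi\le3\eta .
\end{equation}
In particular $1-2\eta\le\alpha\le2$.

\emph{Step 2: the discrepancy cannot fall quickly.} For $0\le t\le i$, define
\[
\mathcal A_t=\overline\sum\,\Gamma(s_i,s_t;v_i),
\]
so that $\mathcal A_i=0$. Let $L=\ln(1/\eta)$ and $H=200(1+L)$, and fix $t<i$.

Apply Lemma~\ref{lem:node} at each variable node, with $Z_0=1$ and the pairs $(s_i,s_t)$ of its edges. The corresponding sums are $(v_i,v_t)$. Since $\psi+\ee^{-L}\le3\eta$,
\begin{equation}\label{eq:c1}
\mathcal A_t\le H\Big[\overline\sum\,\Gamma(v_i,v_t;s_i)+3\eta\Big].
\end{equation}

Next we replace $s_i$ by $s_{i+1}$. Let $w_t(x)=E[x/(x+v_t)]$, so that $w_t\ge w_i$. Then $\Gamma(v_i,v_t;s_i)$ is the expectation, at $x=s_i$, of
\[
\min\{w_t-w_i,\ w_i(1-w_i)\}=\min\{w_t,\ 2w_i-w_i^2\}-w_i .
\]
The minimum on the right is nondecreasing in $x$. Also $s_{i+1}\ge s_i$ and $E[w_i(s_{i+1})-w_i(s_i)]=E(p^+-p)$. Therefore
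\begin{equation}\label{eq:c2}
\overline\sum\,\Gamma(v_i,v_t;s_i)\le\overline\sum\,\Gamma(v_i,v_t;s_{i+1})+\Delta .
\end{equation}

Now apply Lemma~\ref{lem:node} at each factor node, with $Z_n$ as in \eqref{eq:inputs} and $\tilde Z_n=b_nW_{mn}/v_t\ge Z_n$. Here $S_n=W_{mn}/s_{i+1}$ and $\tilde S_n=W_{mn}/s_{t+1}$. At the argument $W_{mn}/x$, the functions $g,\tilde g$ that define $\Gamma(Z_n,\tilde Z_n;S_n)$ equal $\epsilon w_i(x)$ and $\epsilon w_t(x)$. Since $1-\epsilon w_i\ge1-w_i$,
\[
\Gamma(Z_n,\tilde Z_n;S_n)\ge\epsilon\,\Gamma(v_i,v_t;s_{i+1}).
\]
The event $b_n=0$ contributes nothing to $\Gamma(S_n,\tilde S_n;Z_n)$. On the event $b_n=1$, passing to reciprocals replaces $g,\tilde g$ by $1-g,1-\tilde g$. Hence
\[
\Gamma(S_n,\tilde S_n;Z_n)=\epsilon\,\Gamma(s_{i+1},s_{t+1};v_i).
\]
Summing over factor nodes and dividing by $\epsilon N$ gives
\begin{equation}\label{eq:c3}
\overline\sum\,\Gamma(v_i,v_t;s_{i+1})\le H\Big[\overline\sum\,\Gamma(s_{i+1},s_{t+1};v_i)+\nu+\alpha\eta\Big].
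\end{equation}

Finally, the integrand of $\Gamma$ is $1$-Lipschitz in $g$. For $0\le u\le i$ this yields
\begin{equation}\label{eq:c4}
\Big|\overline\sum\,\Gamma(s_{i+1},s_u;v_i)-\mathcal A_u\Big|\le\Delta .
\end{equation}
Combining \eqref{eq:budget}--\eqref{eq:c4} and using $H\ge200$, we get
\[
\mathcal A_t\le H^2(\mathcal A_{t+1}+5\eta)+6H\eta\le H^2(\mathcal A_{t+1}+6\eta).
\]
Since $\mathcal A_i=0$,
\begin{equation}\label{eq:up}
\mathcal A_0\le6\eta\sum_{j=1}^iH^{2j}\le7\eta H^{2i}.
\end{equation}

\emph{Step 3: the initial discrepancy is large.} At a factor node $m$, put
\[
U_n=E[Z_n/T\mid Z_n]=b_nE[p^+\mid v_i].
\]
Since $s_0=0$, we have $\epsilon\,\Gamma(s_{i+1},s_0;v_i)=E[U_n(1-U_n)]$. The $U_n$ are independent and lie in $[0,1]$. They satisfy $EU_n\le\epsilon$ and $\sum_nEU_n=1-\nu_m\le1$. Hence
\[
\sum_nEU_n^2=E\sum_n\frac{Z_n}{T}U_n\le E\max_nU_n\le1-\prod_n(1-EU_n)\le1-(1-\epsilon)^{1/\epsilon}.
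\]
The last step uses $1-x\ge(1-\epsilon)^{x/\epsilon}$ for $0\le x\le\epsilon$. Moreover $(1-\epsilon)^{1/\epsilon}\ge(1-\epsilon)/\ee$, so
\[
\sum_nE[U_n(1-U_n)]\ge\frac{1-\epsilon}{\ee}-\nu_m .
\]
Sum over $m$ and divide by $\epsilon N$. By \eqref{eq:c4} with $u=0$ and by \eqref{eq:budget},
\begin{equation}\label{eq:low}
\mathcal A_0\ge\alpha\,\frac{1-\epsilon}{\ee}-\nu-\Delta\ge\frac{1-\epsilon}{\ee}-4\eta .
\end{equation}
Together, \eqref{eq:up} and \eqref{eq:low} give $1-\epsilon\le8\ee\,\eta H^{2i}\le\eta\,(5H)^{2i}$. This is the first claim of the theorem, and taking logarithms gives the second. \qed

\end{document}
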